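# An Augmented Lagrangian Method Attaining Optimality along Primitive Directions under a Łojasiewicz Inequality on the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper deals with smooth equality constrained problems over a box, in which some variables are integer and cannot be relaxed. The augmented Lagrangian method of Cristofari, Di Pillo, Liuzzi and Lucidi has limit points at which no feasible step along a primitive direction lowers the objective, provided that its penalty parameter stays bounded away from zero. We show that this proviso cannot be dropped, and we give a modified method that does not need it. We assume instead a Kurdyka–Łojasiewicz inequality for the constraint violation, which holds for all real analytic constraints, however degenerate. If one limit point of the new method is feasible, then every limit point is feasible, approximately KKT and optimal along all primitive directions. From a feasible start, a variant has constraint violation $O(E^{-1/4})$ after $E$ evaluations. These results cover every Łojasiewicz exponent below one. At exponent one, with $C^2$ data and at least ten continuous variables, no method can guarantee both such limit points and this rate.

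**Keywords** Mixed-integer nonlinear programming · Augmented Lagrangian methods · Primitive directions · Kurdyka–Łojasiewicz inequality

**Mathematics Subject Classification** 90C11 · 90C30 · 90C60

## 1 Introduction

This paper studies what an augmented Lagrangian method can guarantee about non-relaxable integer variables when the weight of the penalty term grows without bound. The problem is

$$\min\ f(x,z)\quad\text{s.t.}\quad h(x,z)=0,\quad x\in X,\quad z\in\mathcal Z, \tag{1}$$

where $X=[l,u]\subset\mathbb R^{n_x}$ and $\mathcal Z=[a,b]\cap\mathbb Z^{n_z}$, with finite bounds $l<u$ and integer bounds $a<b$, and $h$ takes values in $\mathbb R^p$. The feasible set is denoted by $\mathcal F$. For each $z\in\mathcal Z$, the functions $f(\cdot,z)$ and $h(\cdot,z)$ are of class $C^2$ near $X$. They need not be defined for other values of $z$.

The integer variables are explored along primitive directions [18], which define a neighborhood $\mathcal B(z)$ of each $z\in\mathcal Z$ (see Section 1.2). The corresponding optimality condition at a feasible point $(x^*,z^*)$ is

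$$f(x^*,z^*)\le f(x^*,z)\quad\text{for all } z\in\mathcal B(z^*)\text{ with }(x^*,z)\in\mathcal F. \tag{2}$$

Cristofari, Di Pillo, Liuzzi and Lucidi [12] proposed the method MIX-ALM for Problem (1), with penalty term $\|h\|^2/\epsilon^k$. Their main result, [12, Theorem 3.2], gives (2) at the limit points of a distinguished subsequence, provided that $\lim_k\epsilon^k>0$. Every iteration of that subsequence examines all feasible primitive directions. When $\epsilon^k\to0$, the theorem concerns only the constraint violation, so it says nothing about the integer variables at a feasible limit point.

Conditions of type (2) are also known for bound constrained problems [16], and for derivative-free penalty methods under Mangasarian–Fromovitz-type assumptions [14, 17]. The augmented Lagrangian method of De Marchi [13] seeks a different kind of critical point and uses derivatives with respect to the integer variables. Birgin and Martínez [9] recently met the difficulty caused by unbounded penalties for complementarity and cardinality constraints. They recover B-stationarity by a Newton restoration, under a linear independence constraint qualification.

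We obtain (2) with neither a bound on the penalty nor a constraint qualification. The new method, SWEEP-ALM, stores the points it examines and repeatedly carries the best of them through all the penalty values used so far. The results are as follows.

1. With no further assumption, the feasibility, stationarity and optimality conclusions of [12, Theorems 3.1 and 3.2] hold at *every* limit point, even if each poll examines a *single* primitive direction (Theorem 3.1).
2. Suppose that $\|h\|^2$ satisfies a Kurdyka–Łojasiewicz (KL) inequality near $\mathcal F$ and that one limit point is feasible. Then every limit point satisfies (2), *whatever the behavior of $\epsilon^k$*. In fact, it minimizes $f$ over the feasible part of the closure of all stored points (Theorem 3.2).
3. From a feasible start, a variant has an evaluation bound whose exponents do not depend on the dimension (Theorem 3.3).
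4. MIX-ALM can violate (2) even for constraints that are linear in $x$ (Proposition 4.1). If the KL inequality is weakened to the Łojasiewicz inequality with exponent one and $n_x\ge10$, no deterministic or randomized method has all the above guarantees (Theorem 4.1 and Remark 4.1).

Several ingredients have precedents. A Łojasiewicz inequality for the infeasibility was used to control the penalty term in [4], and non-Lipschitz exact penalties for analytic problems appear in [21]. Choosing incumbents among stored points is standard in direct search [7]. Theorem 3.2 resembles the result for augmented Lagrangian methods with globally solved subproblems [8], but our subproblems are solved only to approximate stationarity. For continuous problems, one random exploratory direction per iteration is used in [15].

The remainder of this section fixes notation and definitions. Section 2 presents the method and Section 3 analyzes it. Section 4 contains the negative results, and Section 5 concludes.

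### 1.1 Notation

We write $w=(x,z)$ and $\psi(w)=\|h(w)\|^2$. Norms are Euclidean unless marked otherwise, and all derivatives are taken with respect to $x$. The projection onto $X$ is $\mathcal P_X$, and the normal cone of $X$ at $x$ is $N_X(x)$. Stationarity of a function $g$ is measured by

$$s(g;w)=\operatorname{dist}\big(0,\nabla g(w)+N_X(x)\big),$$

which is lower semicontinuous in $w$. Since $N_X(x)$ is a cone,

$$\rho\, s(\psi;w)\le s(g+\rho\psi;w)+\|\nabla g(w)\|\qquad\text{for all }\rho>0. \tag{3}$$

The Lagrangian is $L(w,\mu)=f(w)+\mu^Th(w)$.

### 1.2 Definitions

**Definition 1.1** *(Integer neighborhood)* A vector $d\in\mathbb Z^{n_z}$ is primitive if its entries have greatest common divisor one. We let $D(z)$ be the set of primitive $d$ with $z+d\in\mathcal Z$, and $\mathcal B(z)=\{z\}\cup(z+D(z))$.

**Definition 1.2** *(Local solution [12])* A point $(x^*,z^*)\in\mathcal F$ is a local solution if it minimizes $f$ over $\mathcal F\cap(U\times\mathcal B(z^*))$ for some neighborhood $U$ of $x^*$.

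**Definition 1.3** *(KKT and AKKT points)* A point $w=(x,z)\in\mathcal F$ is a KKT point if $s(L(\cdot,\mu);w)=0$ for some $\mu$. It is an approximate KKT (AKKT) point if $s(L(\cdot,\mu^k);(y^k,z))\to0$ for some multipliers $\mu^k$ and some $y^k\in X$ with $y^k\to x$.

The constant positive linear dependence condition (CPLD) [20] holds at $(x,z)\in\mathcal F$ if every positively linearly dependent family of gradients of equality constraints and active bounds remains linearly dependent near $x$. It holds under the Mangasarian–Fromovitz condition, and whenever $h(\cdot,z)$ is affine. An AKKT point satisfying CPLD is a KKT point [1, 20].

## 2 The Augmented Lagrangian Method with Penalty Sweeps (SWEEP-ALM)

The method is stated in Algorithm 1. It keeps a finite *pool* $P\subset X\times\mathcal Z$, together with the values of $f$ and $h$ on it. Points are never removed from the pool.

The multiplier estimates $\bar\mu^k$ lie in a fixed compact box $\mathcal M$. Given $\theta\in(0,1)$ and $\epsilon^0>0$, we define at iteration $k$

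$$\rho_j=\frac{1}{\theta^{j}\epsilon^0},\qquad F_j(w)=L(w,\bar\mu^k)+\rho_j\psi(w),\qquad j=0,1,\dots$$

The current penalty parameter is $\epsilon^k=1/\rho_m$ for some level $m=m_k$, so that $F_m$ is the current augmented Lagrangian. We omit the dependence of $F_j$ and $m$ on $k$.

### 2.1 Updating of the Continuous Variables

We call $v=(y,z)$, with $y\in X$, a *$\tau$-solution for $g$ from $w=(x,z)$* if

$$g(v)\le g(w)\qquad\text{and}\qquad s(g;v)\le\tau .$$

Any solver may be used to compute one. For example, let $\Lambda$ be a Lipschitz constant of $\nabla g(\cdot,z)$ on $X$, and let $x^+=\mathcal P_X(x-\nabla g(w)/\Lambda)$ and $w^+=(x^+,z)$. Since $-\nabla g(w)-\Lambda(x^+-x)\in N_X(x^+)$, we have the standard estimates

$$g(w)-g(w^+)\ge\tfrac{\Lambda}{2}\|x^+-x\|^2,\qquad s(g;w^+)\le2\Lambda\|x^+-x\|. \tag{4}$$

Hence this projected gradient method reaches a $\tau$-solution $v$ in at most

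$$1+8\Lambda\,\big(g(w)-g(v)\big)/\tau^2 \tag{5}$$

steps.

An iteration may begin with the Newton step of [11, 12]. An active-set estimate provides index sets $\mathcal L$ and $\mathcal U$. We use only that $\nabla_iL(w^k,\bar\mu^k)$ is positive for $i\in\mathcal L$ and negative for $i\in\mathcal U$. With $\mathcal N$ denoting the remaining indices, consider the system

$$\begin{pmatrix}\nabla^2_{\mathcal N}L&\nabla_{\mathcal N}h\\ \nabla_{\mathcal N}h^T&0\end{pmatrix}\begin{pmatrix}d_{\mathcal N}\\ d_\mu\end{pmatrix}=-\begin{pmatrix}\nabla_{\mathcal N}L\\ h\end{pmatrix}, \tag{6}$$

evaluated at $(w^k,\bar\mu^k)$. Let $\tilde x_{\mathcal N}$ be the projection of $x^k_{\mathcal N}+d_{\mathcal N}$ onto the bounds, and let $\tilde x_{\mathcal L}=l_{\mathcal L}$ and $\tilde x_{\mathcal U}=u_{\mathcal U}$. The point $(\tilde x,z^k)$ is *accepted* if (6) is solvable and

$$F_m(\tilde x,z^k)\le F_m(w^k),\qquad \big\|\big(d_{\mathcal N},d_\mu,(\tilde x-x^k)_{\mathcal L\cup\mathcal U}\big)\big\|\le\Delta^k. \tag{7}$$

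In that case $\Delta^{k+1}=\beta\Delta^k$, with $\beta\in(0,1)$. Otherwise $\Delta^{k+1}=\Delta^k$.

### 2.2 Updating of the Discrete Variables

The integer variables are updated in one or more *passes*. A pass at a point $w=(x,z)$ consists of a poll, a sweep and a test.

*Poll.* The polled points are numbered consecutively over the whole run as $(y^1,\zeta^1),(y^2,\zeta^2),\dots$ For $\zeta\in z+D(z)$, let

$$\sigma(x,\zeta)=\min\big\{\|x-y^i\|+1/i:\ (y^i,\zeta^i)\text{ has been polled and }\zeta^i=\zeta\big\},$$

with $\min\emptyset=+\infty$. This score is small when $\zeta$ has been tried near $x$ late in the run. We poll one point $(x,\zeta)$ with the largest score, and we add it and $w$ to $P$. Other neighbors may also be polled, and finitely many arbitrary points of $X\times\mathcal Z$ may be added to $P$. The poll is *complete* if it includes all $\zeta\in z+D(z)$.

*Sweep.* For $j=0,\dots,m-1$, in this order, we compute a $\kappa$-solution $v_j$ for $F_j$ from a minimizer of $F_j$ over the current pool, and we add $v_j$ to $P$. The tolerance $\kappa>0$ is fixed, so these subproblems never require high accuracy.

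*Test.* We check whether

$$F_m(w)\le\min_{v\in P}F_m(v)+\xi^k. \tag{8}$$

If (8) fails, we replace $w$ by a $\tau^k$-solution for $F_m$ from a minimizer of $F_m$ over $P$, and we start another pass. Each repetition lowers $F_m(w)$ by more than $\xi^k>0$, so an iteration has finitely many passes.

### 2.3 Updating of Penalty Parameter and Multiplier Estimates

Given $\eta\in(0,1)$, we set $m_{k+1}=m_k+1$ unless

$$\|h(w^{k+1})\|_\infty\le\eta\|h(w^k)\|_\infty. \tag{9}$$

If (9) holds, both $m_{k+1}=m_k$ and $m_{k+1}=m_k+1$ are allowed. Unlike in MIX-ALM, a change of $z$ does not force a decrease of $\epsilon^k$.

We call $k$ a *Newton iteration* if the Newton point is accepted and (8) holds at the first pass. In that case $\mu^{k+1}=\bar\mu^k+d_\mu$. Otherwise $\mu^{k+1}=\bar\mu^k+2h(w^{k+1})/\epsilon^k$. The estimate $\bar\mu^{k+1}$ is the projection of $\mu^{k+1}$ onto $\mathcal M$.

**Algorithm 1** SWEEP-ALM

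> **Given** $\beta,\eta,\theta\in(0,1)$, $\kappa,\Delta^0,\epsilon^0>0$, positive sequences $\tau^k\to0$ and $\xi^k\to0$, $w^0\in X\times\mathcal Z$ and $\bar\mu^0\in\mathcal M$, set $P=\{w^0\}$ and $m_0=0$.
>
> **For** $k=0,1,\dots$
>
> 1. If the Newton point is tried and accepted, call it $w$. Otherwise let $w$ be a $\tau^k$-solution for $F_m$ from $w^k$.
> 2. Poll at $w$, and then sweep.
> 3. If (8) fails, let $w$ be a $\tau^k$-solution for $F_m$ from a minimizer of $F_m$ over $P$, and go to Step 2.
> 4. Set $w^{k+1}=w$, and define $\Delta^{k+1}$, $m_{k+1}$ and $\bar\mu^{k+1}$ as above.

## 3 Convergence Results

We first derive the properties that need no assumption on the constraints. We then bound the loss in objective value along a sweep, which gives the main theorem.

Let $P^k$ be the pool at the start of the last sweep of iteration $k$. These sets increase with $k$, and $P^k$ contains $w^0$ and $w^{k+1}$. Let $W$ be the closure of $\bigcup_kP^k$. By (8),

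$$F_m(w^{k+1})\le F_m(w)+\xi^k\qquad\text{for all }w\in P^k. \tag{10}$$

With maxima taken over $\mu\in\mathcal M$ and $w,w'\in X\times\mathcal Z$, we set

$$M=\max\|\mu\|,\qquad\Gamma=\max\big(L(w,\mu)-L(w',\mu)\big),\qquad G=\kappa+\max\|\nabla L(w,\mu)\|.$$

The first lemma shows that one direction per poll is enough.

**Lemma 3.1** *Let $(x^*,z^*)$ be a limit point of $\{w^k\}$ and let $\zeta\in z^*+D(z^*)$. Then a subsequence of the polled points converges to $(x^*,\zeta)$.*

*Proof* We claim that the largest score in a pass tends to zero along the run. Otherwise, for some $\gamma>0$, it is at least $2\gamma$ in infinitely many passes. Infinitely many of these select the same integer vector and poll it with an index greater than $1/\gamma$. For two such indices $i<i'$ we have $2\gamma\le\|y^{i'}-y^i\|+1/i$, and hence $\|y^{i'}-y^i\|>\gamma$. This contradicts the compactness of $X$.

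Now let $w^{k+1}\to(x^*,z^*)$ for $k\in K$. The last pass of iteration $k$ takes place at $w^{k+1}$. Thus, for large $k\in K$, there are indices $i_k$ with $\zeta^{i_k}=\zeta$ and $\|x^{k+1}-y^{i_k}\|+1/i_k\to0$. □

**Theorem 3.1** *Every limit point $w^*=(x^*,z^*)$ of a sequence generated by SWEEP-ALM has the following properties.*

*(a) The set $W$ contains $\{x^*\}\times\mathcal B(z^*)$, the point $w^*$ minimizes $\psi$ over $W$, and $s(\psi;w^*)=0$.*

*(b) If $w^*$ is feasible, then it is an AKKT point, and hence a KKT point under CPLD. If $w^*$ is a limit of points $w^{k+1}$ from Newton iterations, then it is a KKT point.*

*(c) If $\lim_k\epsilon^k>0$, then $w^*$ is feasible and minimizes $f$ over $W\cap\mathcal F$. In particular, (2) holds.*

*Proof* Let $w^{k+1}\to w^*$ for $k\in K$. The inclusion in (a) follows from Lemma 3.1 and from $w^{k+1}\in P^k$. After shrinking $K$, either all its elements are Newton iterations or none is.

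In the first case $\Delta^k\to0$. By (7), the solution of (6) tends to zero and $w^k\to w^*$ along $K$. We may assume that $\mathcal L$ and $\mathcal U$ are constant on $K$ and that $\bar\mu^k\to\mu^*$ along $K$. The matrix in (6) is bounded, so $h(w^*)=0$ and $\nabla_{\mathcal N}L(w^*,\mu^*)=0$. For $i\in\mathcal L$ we have $x_i^*=l_i$ and $\nabla_iL(w^*,\mu^*)\ge0$, and symmetrically for $i\in\mathcal U$. Thus $w^*$ is a KKT point, and (a) holds because $\psi(w^*)=0$ and $\nabla\psi(w^*)=0$.

In the second case,

$$s(L(\cdot,\mu^{k+1});w^{k+1})=s(F_m;w^{k+1})\le\tau^k,\qquad k\in K, \tag{11}$$

which completes the proof of (b). Suppose in addition that $\epsilon^k\to0$. By (3) and (11), $s(\psi;w^{k+1})\le\epsilon^k(\tau^k+G)$, so $s(\psi;w^*)=0$. For a fixed $w\in\bigcup_kP^k$ and large $k$, (10) gives $\psi(w^{k+1})\le\psi(w)+\epsilon^k(\Gamma+\xi^k)$. Hence $\psi(w^*)\le\psi(w)$, and (a) follows by continuity.

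Finally, suppose that $\lim_k\epsilon^k>0$. For large $k$, the level $m$ is constant and (9) holds. Therefore $w^*$ is feasible, which gives (a). Taking limits in (10) yields

$$f(w^*)\le f(w)+M\|h(w)\|+\rho_m\psi(w)$$

for all $w\in\bigcup_kP^k$, and by continuity for all $w\in W$. This proves (c). □

To remove the hypothesis on $\epsilon^k$ from (c), we use the following assumption. It does not involve $f$, and the algorithm needs no knowledge of $\varphi$ or $\bar t$.

**Assumption 3.1** *(KL inequality)* There are $\bar t>0$ and a continuous concave function $\varphi:[0,\bar t\,]\to[0,\infty)$, with $\varphi(0)=0$ and a positive derivative on $(0,\bar t\,)$, such that

$$\varphi'(\psi(w))\,s(\psi;w)\ge1\qquad\text{for all }w\in X\times\mathcal Z\text{ with }0<\psi(w)<\bar t.$$

The choice $\varphi(t)=t^{1-\vartheta}/(c(1-\vartheta))$, with $c>0$ and $0\le\vartheta<1$, gives the Łojasiewicz inequality with exponent $\vartheta$,

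$$s(\psi;w)\ge c\,\psi(w)^{\vartheta}. \tag{12}$$

The next proposition collects known sufficient conditions. For the link between (ii) and (12), see also [2].

**Proposition 3.1** *Assumption 3.1 holds if every $(\bar x,z)\in\mathcal F$ satisfies at least one of the following conditions:*

*(i) near $\bar x$, the map $h(\cdot,z)$ is real analytic or definable in an o-minimal structure;*

*(ii) for some $c>0$ and all $x\in X$ near $\bar x$, the distance from $x$ to $\{y\in X:h(y,z)=0\}$ is at most $c\|h(x,z)\|$;*

*(iii) CPLD holds at $(\bar x,z)$.*

*Proof* It suffices to obtain the inequality near each feasible point. Indeed, finitely many such neighborhoods cover $\mathcal F$, and $\psi$ is bounded away from zero outside their union. We can then add the corresponding functions $\varphi$ and take $\bar t$ small.

A proper lower semicontinuous definable function satisfies the KL inequality, with a concave $\varphi$, near each point where its limiting subdifferential is nonempty [5, 10]. In case (i), we apply this result to the sum of $\psi(\cdot,z)$ and the indicator function of the intersection of $X$ with a small closed ball around $\bar x$. Near $\bar x$, its subdifferential is $\nabla\psi+N_X$.

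In case (ii), let $y$ be a nearest point to $x$ with $(y,z)\in\mathcal F$. For $\nu\in N_X(x)$ and $x$ near $\bar x$, Taylor's formula gives

$$(\nabla\psi(w)+\nu)^T(x-y)\ge2\|h(w)\|^2-O(\|h(w)\|^3)\ge\psi(w).$$

Hence $c\,s(\psi;w)\ge\sqrt{\psi(w)}$, and we can take $\varphi(t)=2c\sqrt t$. Finally, (iii) implies (ii) for $C^2$ constraints [3]. □

Under Assumption 3.1, we set $C=G/\theta$ and $\bar\rho=\rho_0+2\Gamma/\bar t$, and we define

$$R(\rho)=\max_{0\le t\le\bar t}\big(C\varphi(t)-\rho t\big),\qquad\omega(t)=\frac{C\varphi(\min\{t,\bar t\})+\bar\rho\,t}{\theta}. \tag{13}$$

The function $R$ is nonnegative and nonincreasing, and $\omega$ is continuous with $\omega(0)=0$. The key observation is that, at a roughly stationary point, the cost of raising the penalty by one level is covered by the decrease of $R$.

**Lemma 3.2** *Let Assumption 3.1 hold. If $\psi(v)<\bar t$ and $s(F_j;v)\le\kappa$, then*

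$$F_{j+1}(v)+R(\rho_{j+1})\le F_j(v)+R(\rho_j).$$

*Proof* Let $t=\psi(v)$. If $t=0$, the claim follows from the monotonicity of $R$. Let $t>0$. By (3) we have $s(\psi;v)\le G/\rho_j$, so Assumption 3.1 gives

$$C\varphi'(t)\ge C\rho_j/G=\rho_{j+1}.$$

The concave function $q\mapsto C\varphi(q)-\rho_{j+1}q$ is therefore nondecreasing on $[0,t]$, and it has a maximizer $t'\ge t$ over $[0,\bar t\,]$. It follows that

$$R(\rho_j)\ge C\varphi(t')-\rho_jt'=R(\rho_{j+1})+(\rho_{j+1}-\rho_j)t'\ge R(\rho_{j+1})+F_{j+1}(v)-F_j(v).\qquad\square$$

**Proposition 3.2** *Let Assumption 3.1 hold. For every $k$ and every $w\in P^k$,*

$$L(w^{k+1},\bar\mu^k)\le L(w,\bar\mu^k)+\omega(\psi(w))+\xi^k. \tag{14}$$

*Proof* Write $L$ for $L(\cdot,\bar\mu^k)$ and let $t=\psi(w)$. Note that $L\le F_m$. If $t=0$, then (14) follows from (10). If $\omega(t)\ge\Gamma$, it follows from the definition of $\Gamma$. So assume that $t>0$ and $\omega(t)<\Gamma$. Then $\bar\rho t<\Gamma$, and hence $t<\bar t$.

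We first choose a level suited to $w$. Let $\rho^*=C\varphi'(t)+\bar\rho$. By concavity,

$$R(\rho^*)\le R(C\varphi'(t))=C\varphi(t)-C\varphi'(t)\,t,$$

so that $\rho^*t+R(\rho^*)\le\theta\omega(t)$. Let $j$ be the smallest index with $\rho_j\ge\rho^*$. Since $\rho^*>\rho_0$, we have $\theta\rho_j<\rho^*$. Therefore

$$\rho_jt+R(\rho_j)\le\omega(t). \tag{15}$$

If $j\ge m$, then $F_m(w)\le L(w)+\omega(t)$, and (10) gives (14).

Let $j<m$, and let $v_0,\dots,v_{m-1}$ be the points of the last sweep of iteration $k$. We prove by induction that

$$F_i(v_i)+R(\rho_i)\le L(w)+\omega(t),\qquad j\le i\le m-1. \tag{16}$$

For $i=j$ this follows from (15), because $w$ is in the pool and so $F_j(v_j)\le F_j(w)$. Suppose that (16) holds for $i$. Then

$$\rho_i\psi(v_i)\le L(w)-L(v_i)+\omega(t)<2\Gamma.$$

Since $\rho_i>2\Gamma/\bar t$, we get $\psi(v_i)<\bar t$, and Lemma 3.2 gives

$$F_{i+1}(v_i)+R(\rho_{i+1})\le L(w)+\omega(t). \tag{17}$$

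If $i+1<m$, then $v_i$ is in the pool when level $i+1$ is processed. Thus $F_{i+1}(v_{i+1})\le F_{i+1}(v_i)$, which completes the induction.

For $i=m-1$, (17) gives $F_m(v_{m-1})\le L(w)+\omega(t)$. The point $v_{m-1}$ is in the pool when (8) is tested, so $F_m(w^{k+1})\le F_m(v_{m-1})+\xi^k$. This proves (14). □

We can now prove the main result.

**Theorem 3.2** *Let Assumption 3.1 hold and let $\{w^k\}$ be generated by SWEEP-ALM. Suppose that $W\cap\mathcal F\ne\emptyset$, as is the case if $w^0$ or some limit point is feasible. Then, whether or not $\epsilon^k\to0$, every limit point $w^*$ is a feasible AKKT point and satisfies*

$$f(w^*)\le f(w)+M\|h(w)\|+\omega\big(\|h(w)\|^2\big)\qquad\text{for all }w\in W. \tag{18}$$

*In particular, $w^*$ satisfies (2) and minimizes $f$ over $W\cap\mathcal F$, and the whole sequence $\{f(w^k)\}$ converges to this minimum.*

*Proof* By Theorem 3.1(a) and (b), $w^*$ is feasible and AKKT. Let $w^{k+1}\to w^*$ for $k\in K$. Since $\{\bar\mu^k\}$ is bounded, $L(w^{k+1},\bar\mu^k)\to f(w^*)$ along $K$. Any fixed $w\in\bigcup_kP^k$ satisfies (14) for all large $k$, and hence it satisfies (18). By continuity, (18) holds on $W$.

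The last two terms of (18) vanish on $\mathcal F$, and $W$ contains $\{x^*\}\times\mathcal B(z^*)$. This gives minimality and (2). All limit points therefore have the same objective value, so $\{f(w^k)\}$ converges by compactness. □

**Remark 3.1** With equality constraints, all neighbors $(x^*,z)$ with $z\neq z^*$ may be infeasible, and then (2) is vacuous. Inequality (18) also applies to these neighbors. It bounds their objective gain by a function of their violation that does not depend on the run.

Condition (2) allows a feasible neighbor with the same objective value from which $f$ can be decreased by moving $x$. One more subproblem per polled point provides stationarity at such neighbors.

**Corollary 3.1** *In the setting of Theorem 3.2, suppose that each polled point $(y^i,\zeta^i)$ starts the projected gradient method of Section 2.1, with $\Lambda\ge1$, on*

$$g_i=f+\varrho_i\psi,\qquad\varrho_i=\big(1/i+\|h(y^i,\zeta^i)\|\big)^{-1},$$

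*and that the resulting $(1/i)$-solution $e^i$ is added to the pool. Let $w^*$ be a limit point. Then every feasible $(x^*,\zeta)$ with $\zeta\in\mathcal B(z^*)$ and $f(x^*,\zeta)=f(w^*)$ is an AKKT point. If, in addition, $f$ is convex and $h$ is affine in $x$, then $w^*$ is a local solution.*

*Proof* Suppose that such a point $(x^*,\zeta)$ is not AKKT, so that $\zeta\ne z^*$. There is $\gamma>0$ such that $s(L(\cdot,\mu);(x,\zeta))\ge\gamma$ for all $\mu$ and all $x\in X$ with $\|x-x^*\|\le3\gamma$. The same bound holds for $g_i$, because $\nabla g_i(w)=\nabla L(w,2\varrho_ih(w))$.

Take the subsequence given by Lemma 3.1, with $1/i<\gamma$ and $\|y^i-x^*\|\le\gamma$. The run from $y^i$ must leave the ball of radius $3\gamma$ around $x^*$. If the first step that leaves it has length at least $\gamma$, then it lowers $g_i$ by at least $\gamma^2/2$, by (4). Otherwise the earlier steps have total length at least $\gamma$. By (4), each of them lowers $g_i$ by at least $\gamma/4$ times its length. In both cases,

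$$f(e^i)+\varrho_i\psi(e^i)\le f(y^i,\zeta)+\|h(y^i,\zeta)\|-\gamma^2/4.$$

Along the subsequence $\varrho_i\to\infty$, so any limit point $e$ of these points $e^i$ lies in $W\cap\mathcal F$ and has $f(e)<f(w^*)$. This contradicts Theorem 3.2.

For the last claim, let $\zeta\in\mathcal B(z^*)$. If $(x^*,\zeta)$ is infeasible or $f(x^*,\zeta)>f(w^*)$, then by continuity no feasible point near it is better than $w^*$. In the remaining case it is a KKT point of a convex problem in $x$, and hence a minimizer of that problem. □

We end the section with a non-asymptotic bound. An *evaluation* is a computation of $f$, $h$ and their first derivatives at one point. Let $n_D=\max_z|D(z)|$. Let $\Lambda>0$ be the sum of Lipschitz constants on $X$ of $\nabla\psi$ and $\nabla L(\cdot,\mu)$, valid for all $z\in\mathcal Z$ and $\mu\in\mathcal M$.

**Theorem 3.3** *Let $w^0\in\mathcal F$, $\epsilon^0=1$, $m_k=k$ and $\tau^k=\xi^k=\delta_k:=\theta^{k/2}$. Use complete polls, no Newton steps and no optional pool points, and solve the subproblems for $F_j$ by projected gradient steps with stepsize $1/(\Lambda\rho_j)$. Then $w^{k+1}$ is obtained after at most*

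$$c\,\big(\delta_k^{-4}+n_D\,\delta_k^{-1}\big)$$

*evaluations in total, where $c$ depends only on $\Gamma,\Lambda,\theta,\kappa$, and*

$$\|h(w^{k+1})\|\le\sqrt{\Gamma+1}\,\delta_k,\qquad s(L(\cdot,\mu^{k+1});w^{k+1})\le\delta_k. \tag{19}$$

*If Assumption 3.1 also holds, then every $w\in\{x^{k+1}\}\times\mathcal B(z^{k+1})$ satisfies*

$$f(w^{k+1})\le f(w)+M\|h(w)\|+\omega(\psi(w))+\big(1+M\sqrt{\Gamma+1}\big)\delta_k.$$

*Proof* Here $\rho_k=\delta_k^{-2}$. Taking $w=w^0$ in (10) gives $\rho_k\psi(w^{k+1})\le\Gamma+1$. Together with (11), this proves (19). The last claim follows from (14) and (19).

We now count the work in iteration $k$. Since $\rho_k\psi(w^k)\le(\Gamma+1)/\theta$, the value of $F_k$ at the current point can fall by at most $\Gamma'=\Gamma+(\Gamma+1)/\theta$ during the iteration. The number of passes is thus $n_k\le1+\Gamma'/\delta_k$. By (5), the $n_k$ runs on $F_k$ take at most $n_k+8\Lambda\Gamma'\delta_k^{-4}$ steps together.

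At a level $j<k$, the first run starts from a value at most $F_j(w^0)=L(w^0,\bar\mu^k)$. Each later run starts no higher than the previous one ended. The total decrease at this level is therefore at most $\Gamma$, and its runs take at most $n_k+8\Lambda\rho_j\Gamma/\kappa^2$ steps.

Each run needs one initial evaluation and one per step, and the polls need at most $n_Dn_k$ evaluations. Since $k+1=O(\delta_k^{-3})$ and $\sum_{j<k}\rho_j=O(\delta_k^{-2})$, iteration $k$ costs $O(\delta_k^{-4}+n_D\delta_k^{-1})$ evaluations. Summing these geometric terms over the iterations gives the bound. □

## 4 Examples and a Lower Bound

This section shows that MIX-ALM has to be modified to obtain Theorem 3.2, and that the range $\vartheta<1$ in (12) cannot be enlarged.

### 4.1 Failure of MIX-ALM with a Vanishing Penalty Parameter

MIX-ALM [12] computes $x^{k+1}$ by the Newton step (6)–(7) or, if this is rejected, by approximately minimizing $F_m(\cdot,z^k)$ over $X$. It changes $z^k$ only if a primitive step lowers $F_m(x^{k+1},\cdot)$ by a positive threshold. It keeps $\epsilon^k$ if (9) holds and $z^{k+1}=z^k$, and multiplies it by $\theta$ otherwise. The following example plays the same role as [9, Proposition 4.4] does for B-stationarity.

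**Proposition 4.1** *For every choice of the parameters of MIX-ALM, there are a polynomial instance of (1) and a starting point with the following properties. The constraint is linear in $x$, and the linear independence constraint qualification holds on $\mathcal F$. With exactly solved subproblems, MIX-ALM converges to a KKT point that violates (2).*

*Proof* Let $c=\min\{1,1/\epsilon^0\}$, $A=M+3+2\Delta^0$ and $B=\max\{2,(M+1)/c\}$. Take $X=[-1,1]^2$, $\mathcal Z=\{0,1\}$, $x^0=(1,1)$, $z^0=0$ and

$$f(x,z)=-Ax_1-x_1x_2+\tfrac14x_2^4-z,\qquad h(x,z)=(1-z)x_1+zBx_2.$$

At a feasible point, the variable appearing in the constraint is not at a bound, so the constraint qualification holds.

Suppose that $z^k=0$ and $x_1^k>0$. If $1\notin\mathcal N$, the last equation of (6) reads $0=-x_1^k$ and has no solution. If $1\in\mathcal N$, the first equation reads

$$d_\mu-d_2=A+x_2^k-\bar\mu^k>2\Delta^0,$$

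where $d_2=0$ if $2\notin\mathcal N$. Then (7) fails. So the Newton point is rejected, and $x=x^{k+1}$ solves the subproblem. Its optimality conditions give

$$x_1=\min\big\{1,\ \epsilon^k(A+x_2-\bar\mu^k)/2\big\},\qquad x_2=x_1^{1/3}. \tag{20}$$

Hence $x_2\ge x_2^2\ge x_1\ge c\epsilon^k$. Using $\bar\mu^k\ge-Mx_2/(c\epsilon^k)$, we obtain

$$F_m(x,1)-F_m(x,0)=-1+(Bx_2-x_1)\Big(\bar\mu^k+\frac{Bx_2+x_1}{\epsilon^k}\Big)\ge-1+\frac{x_2^2}{c\epsilon^k}\ge0.$$

By induction, $z^{k+1}=0$ and $x_1^{k+1}\ge c\epsilon^k$ for all $k$. If $\epsilon^k$ were eventually constant, (9) would force $x_1^k\to0$, a contradiction. Thus $\epsilon^k\to0$, and (20) gives $x^k\to0$. The limit is a KKT point with multiplier $A$ and value $0$. Its neighbor with $z=1$ is feasible and has value $-1$. □

### 4.2 A Lower Bound at Łojasiewicz Exponent One

Fix an integer $r\ge2$. At each step $E=1,2,\dots$, a *method* queries a point of $X\times\mathcal Z$. It receives the values and the derivatives up to order $r$ of $f$ and $h$ there, and then announces a point $\hat w^E\in X\times\mathcal Z$. Its choices are measurable functions of the answers received and of a random seed.

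We call a point *acceptable* if it is feasible, satisfies (2), and is a KKT point in case CPLD holds there. Exhaustive search can produce acceptable limit points, so a lower bound must involve a rate. The next theorem shows that, at exponent one, the rate deteriorates with the dimension much as it does for grid search. The proof uses the classical technique of hiding bump functions from an oracle [19].

**Theorem 4.1** *Let $n_x\ge2$, $\alpha>r/(n_x-1)$ and $\lambda\in(0,1)$. For every method there is an instance of (1), with $X=[0,1]^{n_x}$, $\mathcal Z=\{0,1\}$ and $p=1$, such that:*

*(a) $f$ and $h$ are of class $C^r$ in $x$, their $C^r$ norms on $X$ are bounded in terms of $n_x$ and $r$ only, and all points with $z=0$ are feasible;*

*(b) $s(\psi;w)\ge2\psi(w)$ for all $w\in X\times\mathcal Z$;*

*(c) with probability at least $1-\lambda$, either $\{\hat w^E\}$ has a limit point that is not acceptable, or $\limsup_E E^\alpha|h(\hat w^E)|=\infty$.*

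*Proof* Write $x=(x_1,y)$ with $y\in\mathbb R^q$ and $q=n_x-1$.

*Plateau functions.* For nondegenerate closed boxes $Q\subset\operatorname{int}Q'$, let $\chi_{Q,Q'}$ be a product of univariate $C^\infty$ functions, one per coordinate. Each factor equals one on the corresponding side of $Q$, vanishes outside the interior of the side of $Q'$, and has nonzero derivative in between. All factors are built by rescaling one fixed transition function. For every $\bar x\in Q$,

$$\nabla\chi_{Q,Q'}(x)^T(\bar x-x)\ge0\ \text{ for all }x,\quad\text{with strict inequality on }(\operatorname{int}Q')\setminus Q. \tag{21}$$

*A random instance.* Let $\ell_0=1$ and $E_0=0$. For $j\ge1$, choose an integer $K_j$ so large that

$$\ell_j=\frac{\ell_{j-1}}{2K_j},\qquad t_j=2^{-j}\ell_j^{\,r},\qquad E_j=\lfloor\lambda4^{-j}K_j^{\,q}\rfloor-1$$

satisfy $E_j>E_{j-1}$ and $E_j^\alpha t_j\ge j$. This is possible because $\alpha q>r$.

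Let $T_0=[0,1]^q$. For $j\ge1$, split $T_{j-1}$ into $K_j^q$ equal cubes and choose one of them, $T_j'$, uniformly at random. Let $T_j$ be the cube of side $\ell_j$ concentric with $T_j'$.

Let $I_0=[-2,3]$ and $I_1=[-1,2]$. For $i\ge2$, choose $I_i$ uniformly among $\lceil2^i/\lambda\rceil$ disjoint closed intervals of equal positive length in $(0,\frac12)\cap\operatorname{int}I_{i-1}$. All the random selections are independent of each other and of the seed.

For $i\ge2$, let $j(i)$ be the index $j$ with $E_{j-1}<\lfloor i/2\rfloor\le E_j$. Define $Q_0=I_0^{n_x}$, $Q_1=I_1^{n_x}$ and

$$Q_i=I_i\times\big(T_{j(i)-1}+[-1/i,1/i]^q\big),\qquad i\ge2.$$

Then $X\subset Q_1$ and $Q_i\subset\operatorname{int}Q_{i-1}$ for all $i\geq 1$. These boxes shrink to one point $x^*=(x_1^*,y^*)$, with $0<x_1^*<\frac12$ and $y^*\in T_j$ for all $j$. With $\chi_i=\chi_{Q_i,Q_{i-2}}$, set

$$g=-\sum_{i\ge2}\frac{2^{-i}\chi_i}{\|\chi_i\|_{C^r}},\qquad H=\sum_{j\ge1}t_j\big(1-\chi_{T_j,T_j'}\big),$$

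$$f(x,z)=g(x)+z(2x_1-1),\qquad h(x,z)=z(1-x_1)H(y).$$

Since $\|\chi_{T_j,T_j'}\|_{C^r}=O(\ell_j^{-r})$, both series converge in $C^r$ with the required bounds. This proves (a).

If $\psi(w)>0$, then $z=1$ and $x_1<1$. The first entry of $\nabla\psi(w)$ is $-2(1-x_1)H(y)^2\le-2\psi(w)$, and the first entry of any vector in $N_X(x)$ is nonpositive. This proves (b).

*The acceptable points.* Let $x\in X\setminus\{x^*\}$, and let $i\ge2$ be the first index with $x\notin Q_i$. Then $x\in Q_{i-1}\subset\operatorname{int}Q_{i-2}$, so (21) gives $\nabla g(x)^T(x^*-x)<0$. Since $h(\cdot,0)\equiv0$, the point $(x,0)$ satisfies CPLD but is not a KKT point.

The point $(x^*,0)$ violates (2), because $H(y^*)=0$ and $x_1^*<\frac12$. A feasible point $(x,1)$ with $x_1>\frac12$ also violates (2), because $(x,0)$ is feasible and better. Thus every acceptable point has $z=1$ and $x_1\le\frac12$. If all limit points of $\{\hat w^E\}$ are acceptable, compactness gives

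$$|h(\hat w^E)|\ge\tfrac14H(\hat y^E)\qquad\text{for all large }E, \tag{22}$$

where $\hat y^E$ is the $y$-part of $\hat w^E$.

*A simulated run.* Run the method with the following modified answers. At a step $E$ with $E_{j-1}<E\le E_j$, omit from $g$ the terms with $i\ge2E+2$, and replace $\chi_{T_{j'},T_{j'}'}$ by zero in $H$ for all $j'\ge j$. The modified functions depend only on $I_2,\dots,I_{2E+1}$ and $T_1',\dots,T_{j-1}'$.

In this run, query $E$ is determined by the seed, the cubes and the intervals up to $I_{2E-1}$. Its first coordinate therefore lies in $I_{2E}$ with probability at most $\lambda4^{-E}$. Likewise, the first $E_j$ queries and $\hat w^{E_j}$ are determined by the seed, the intervals and $T_1',\dots,T_{j-1}'$. The probability that one of these points has its $y$-part in $\operatorname{int}T_j'$ is at most $(E_j+1)/K_j^q\le\lambda4^{-j}$.

With probability at least $1-\lambda$, none of these events occurs for any $E$ or $j$. In that case, every plateau function suppressed at step $E$ vanishes at query $E$, together with all its derivatives. By induction on $E$, the simulated run then coincides with the true run, and

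$$H(\hat y^{E_j})\ge t_j\qquad\text{for all }j. \tag{23}$$

By Fubini's theorem, there is a fixed instance on which (23) holds with probability at least $1-\lambda$ over the seed. Finally, (22) and (23) together give $E_j^\alpha|h(\hat w^{E_j})|\ge j/4$ for large $j$. This proves (c). □

**Remark 4.1** Let the variant in Theorem 3.3 announce its latest iterate. From a feasible start, its violation is $O(E^{-1/4})$ on every instance. If (12) holds near $\mathcal F$ with any $\vartheta<1$, all its limit points are acceptable by Theorem 3.2. For $r=2$ and $n_x\ge10$ we have $1/4>r/(n_x-1)$, so by Theorem 4.1 no method has both properties on all instances with $\vartheta=1$. In particular, Theorem 3.2 becomes false if Assumption 3.1 is replaced by (12) with $\vartheta=1$.

## 5 Conclusions

We have replaced the integer step of MIX-ALM by a poll, which may use a single primitive direction, and a sweep over the earlier penalty values. Suppose that the constraint violation satisfies a KL inequality and that one limit point is feasible. Then all limit points are AKKT and optimal along all primitive directions, even when the penalty parameter vanishes. Within the scale of Łojasiewicz exponents, this assumption is sharp.

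The price is the storage of the pool and $m_k$ low-accuracy subproblems per pass. We have not studied the local rate of convergence or the numerical performance of the method.

## References

1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**(5), 627–641 (2011)
2. Andreani, R., Haeser, G., Prado, R.W., Secchin, L.D.: Primal-dual global convergence of an augmented Lagrangian method under the error bound condition. Optimization Online (2025, revised 2026)
3. Andreani, R., Haeser, G., Schuverdt, M.L., Silva, P.J.S.: A relaxed constant positive linear dependence constraint qualification and applications. Math. Program. **135**, 255–273 (2012)
4. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**(6), 3533–3554 (2010)
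5. Attouch, H., Bolte, J., Redont, P., Soubeyran, A.: Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality. Math. Oper. Res. **35**(2), 438–457 (2010)
6. Audet, C., Dennis, J.E., Jr.: Pattern search algorithms for mixed variable programming. SIAM J. Optim. **11**(3), 573–594 (2001). (Introduces continuous searches from discrete neighbors, the idea adapted in Corollary 3.1.)
7. Audet, C., Dennis, J.E., Jr.: A progressive barrier for derivative-free nonlinear programming. SIAM J. Optim. **20**(1), 445–472 (2009)
8. Birgin, E.G., Floudas, C.A., Martínez, J.M.: Global minimization using an augmented Lagrangian method with variable lower-level constraints. Math. Program. **125**, 139–162 (2010)
9. Birgin, E.G., Martínez, J.M.: Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity. arXiv:2611.08404 (2026)
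10. Bolte, J., Daniilidis, A., Lewis, A., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. **18**(2), 556–572 (2007)
11. Cristofari, A., Di Pillo, G., Liuzzi, G., Lucidi, S.: An augmented Lagrangian method exploiting an active-set strategy and second-order information. J. Optim. Theory Appl. **193**, 300–323 (2022)
12. Cristofari, A., Di Pillo, G., Liuzzi, G., Lucidi, S.: An augmented Lagrangian-based method using primitive directions for mixed-integer nonlinear problems. J. Optim. Theory Appl. **209**, 38 (2026)
13. De Marchi, A.: Affordable mixed-integer Lagrangian methods: optimality conditions and convergence analysis. arXiv:2406.12436 (2024)
14. Giovannelli, T., Liuzzi, G., Lucidi, S., Rinaldi, F.: Derivative-free methods for mixed-integer nonsmooth constrained optimization. Comput. Optim. Appl. **82**, 293–327 (2022)
15. Greenstein, D., Hallak, N.: Achieving directional-stationarity from a single random direction step. arXiv:2605.22045 (2026)
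16. Lapucci, M., Liuzzi, G., Lucidi, S., Mansueto, P.: Combining gradient information and primitive directions for high-performance mixed-integer optimization. arXiv:2407.14416 (2024)
17. Liuzzi, G., Lucidi, S., Rinaldi, F.: Derivative-free methods for mixed-integer constrained optimization problems. J. Optim. Theory Appl. **164**(3), 933–965 (2015)
18. Liuzzi, G., Lucidi, S., Rinaldi, F.: An algorithmic framework based on primitive directions and nonmonotone line searches for black-box optimization problems with integer variables. Math. Program. Comput. **12**(4), 673–702 (2020)
19. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, Chichester (1983)
20. Qi, L., Wei, Z.: On the constant positive linear dependence condition and its application to SQP methods. SIAM J. Optim. **10**(4), 963–981 (2000)
21. Warga, J.: A necessary and sufficient condition for a constrained minimum. SIAM J. Optim. **2**(4), 665–667 (1992)
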